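\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\q}{\mathfrak{q}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Fixed-time Stabilization of Linear Systems with Logarithmic and Zero-Density Quantization of Brunovsk\'y Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homogeneous finite/fixed-time stabilizers of linear systems are known to tolerate sufficiently small relative quantization errors. This paper shows that, in Brunovsk\'y coordinates, only the additive part of the error has to be small. Each coordinate may also be multiplied by an unknown positive factor from an arbitrarily wide interval, and this interval may expand as a small power of the state norm at zero and at infinity. Under this condition an explicit static feedback stabilizes any controllable plant globally in fixed time. The coordinates can therefore be measured by a logarithmic quantizer of any density, or by a zero-density quantizer with $O(\log\log R)$ levels between $1/R$ and $R$, and the settling-time bound can be prescribed. The power cannot be arbitrary: for every chain of at least three integrators, we construct a vector quantizer with a larger power for which no locally bounded static feedback is locally uniformly finite-time stabilizing. The gains are conservative, and the critical power is not determined.
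\end{abstract}

\section{Introduction}
A controller that receives quantized measurements knows only the cell in which the state lies. Larger cells mean less transmitted data, but they also limit what feedback can achieve. This trade-off has mostly been studied for asymptotic convergence, while many tasks require the state to reach zero before a deadline. This leads to the question: \textit{how coarse can a state quantizer be if a linear time-invariant (LTI) system has to be stabilized in finite or fixed time?}

With exact measurements, such convergence rates are usually obtained from homogeneity. A negative degree gives finite-time stability \cite{bhat}. Combining it with a positive degree at infinity bounds the settling time uniformly \cite{andrieu,polyakov12}. Homogeneous stabilizers exist for all controllable LTI plants \cite{zimenko,book}.

The logarithmic quantizer was derived in \cite{elia}, and its error was treated as a sector-bounded uncertainty in \cite{fu}. Zhou, Polyakov and Zheng \cite{zpz} brought this approach to finite/fixed-time control. Their main theorem requires the relative error, measured in a homogeneous norm, to be sufficiently small. It is global if the homogenizing linear feedback is zero. Otherwise it needs a second sector bound and gives local or practical stability. By switching between two degrees, they also obtain global fixed-time stability for sufficiently dense logarithmic quantizers in adapted coordinates.

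Later work replaced the scalar quantizers by vector ones. The quantizer of \cite{zpz24} has finitely many values, but its encoder computes a homogeneous projection of the exact state, and its partition of the sphere must be fine. It gives finite-time stability, which is local for non-nilpotent plants. In \cite{zpzn}, a homogeneous sector condition and a polar-spherical quantizer are developed for homogeneous nonlinear closed loops. Outside the finite-time setting, coordinatewise sectors are handled by a recursive set-valued design in \cite{liu}, and sensors with drifting power laws are treated in \cite{zha}. We know of no result that gives fixed-time stabilization of general LTI plants with a logarithmic quantizer of arbitrary density, or with scalar quantizers of zero density.

The contributions of this paper are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} gives global finite/fixed-time stability of any controllable plant under a condition that admits arbitrarily large, and even unbounded, multiplicative errors in the Brunovsk\'y coordinates. It uses a new feedback. For small errors it removes the second sector bound and the local and practical restrictions of \cite[Theorem~2]{zpz}.
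\item Proposition~\ref{prop:eps} shows that any constant below one is admissible in the sector condition of \cite{zpz}, provided that the norm and a small degree are chosen for this constant. The value one is not admissible.
\item Corollary~\ref{cor:scalar} covers logarithmic quantizers of every density, and some quantizers of zero density, applied to the Brunovsk\'y coordinates.
\item Theorem~\ref{thm:neg} shows that, for chains of at least three integrators, multiplicative errors growing as a large power defeat every locally bounded static feedback.
\end{itemize}

Several ideas are borrowed. Recursive high gain against coordinatewise sectors is used in \cite{liu}, and the use of two degrees comes from \cite{andrieu}. Our feedback compares weighted powers of the coordinates, as in \cite{ding}. The invariant polytopes resemble high-order barrier constructions \cite{xiao}. The negative result rests on a robust form of the instability of relay systems of order at least three \cite{anosov}.

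Section~\ref{sec:problem} states the problem, and Section~\ref{sec:pre} prepares the coordinates and the polytopes. Section~\ref{sec:main} contains the results and their proofs. An example is given in Section~\ref{sec:ex}.

\subsection*{Notations}
$|\cdot|$ is the absolute value, the Euclidean norm or the induced matrix norm; $\|x\|_\infty=\max_i|x_i|$; $\|x\|=\sqrt{x^\top Px}$ for $P\succ0$; $\langle s\rangle=\max\{|s|,1/|s|\}$ for $s\ne0$. Inequalities between vectors are componentwise. A function $f:(0,\infty)\to(0,\infty)$ has \emph{slope in} $[a,b]$ if $t^a\le f(ts)/f(s)\le t^b$ for all $s>0$ and $t\ge1$. If $a>0$, we put $f(0)=0$, and $f^{-1}$ has slope in $[1/b,1/a]$.

\section{Problem statement}\label{sec:problem}
The plant is
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad x(0)=x_0\in\R^n,\quad u\in\R^m,
\end{equation}
with $(A,B)$ controllable. After redundant inputs are discarded, $\operatorname{rank}B=m$. A \emph{quantizer} is a Borel map $\q:\R^n\to\R^n$ with countable range and $\q(0)=0$. A static feedback gives the closed loop
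\begin{equation}\label{loop}
\dot x=Ax+Bu(\q(x)).
\end{equation}
We use Filippov solutions \cite{filippov}. They exist when $u\circ\q$ is locally bounded. If the right-hand side of \eqref{loop} satisfies a non-strict linear inequality on an open set, then so do all Filippov velocities on that set.

Stability notions refer to all solutions. A Lyapunov stable system is \emph{globally uniformly finite-time stable} if $x(t)=0$ for $t\ge T(x_0)$, with $T$ locally bounded. It is \emph{locally} so if this holds for $x_0$ near zero, and \emph{fixed-time stable} if $T$ is bounded on $\R^n$. It is \emph{nearly fixed-time stable} if every neighborhood of zero contains $x(t)$ after a time independent of $x_0$.

We look for the widest class of quantizers that one static feedback can handle with these convergence rates.

\section{Preliminary}\label{sec:pre}
For a controllable pair, the equations
\begin{equation}\label{G0}
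AG_0+BY_0=G_0A+A,\qquad G_0B=0
\end{equation}
have a solution with $G_0-I$ invertible \cite{zimenko,book}. Put $K_0=Y_0(G_0-I)^{-1}$, $A_0=A+BK_0$, $G_\dn=I+\mu G_0$ and $\dn(s)=e^{sG_\dn}$. If $P\succ0$ and $PG_\dn+G_\dn^\top P\succ0$, the \emph{canonical homogeneous norm} is defined by $\|0\|_\dn=0$ and $\|\dn(-\ln\|x\|_\dn)x\|=1$. The hypothesis of \cite[Theorem~2]{zpz} is
\begin{equation}\label{old}
\|\q(x)-x\|_\dn\le\epsilon\|x\|_\dn\qquad\forall x\in\R^n
\end{equation}
with $\epsilon$ sufficiently small. For $K_0\ne0$, that theorem also assumes $\|\q(x)-x\|\le\kappa\|x\|$.

We work with the Brunovsk\'y form \cite{brunovsky}
\begin{equation}\label{brun}
\begin{aligned}
\dot x_{\alpha,i}&=x_{\alpha,i+1},&&1\le i<n_\alpha,\\
\dot x_{\alpha,n_\alpha}&=u_\alpha+a_\alpha^\top x,&&1\le\alpha\le m.
\end{aligned}
\end{equation}
Let $r=\max_\alpha n_\alpha$ be the controllability index, and let $\bar a=\max_\alpha\|a_\alpha\|_1$. The following standard fact connects \eqref{brun} with \eqref{old}.

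\begin{lemma}\label{lem:coord}
For every solution of \eqref{G0} with $G_0-I$ invertible, there are linear state and input coordinates in which \eqref{plant} has the form \eqref{brun} and $G_\dn$ is diagonal with entries $1-(n_\alpha-i)\mu$.
\end{lemma}
\begin{proof}
By \eqref{G0}, $G_0A_0=A_0(G_0-I)$, so $G_0A_0^kB=-kA_0^kB$. By controllability, $\R^n$ is the direct sum of the spaces $A_0^k\operatorname{Im}B$. Choose a basis $v_1,\dots,v_m$ of $\operatorname{Im}B$ adapted to the increasing subspaces $\operatorname{Im}B\cap\ker A_0^k$. Let $n_\alpha$ be the least $k$ with $A_0^kv_\alpha=0$. The nonzero vectors $A_0^kv_\alpha$ form a basis of $\R^n$. It remains to write $x=\sum x_{\alpha,i}A_0^{n_\alpha-i}v_\alpha$ and $\dot x=A_0x+B(u-K_0x)$.
\end{proof}

Fix two degrees $\mu_0,\mu_\infty\in[-1,1/r]$ and define
\[
\rho(s)=\begin{cases}s^{\mu_0},&s\le1,\\ s^{\mu_\infty},&s\ge1,\end{cases}
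\qquad b_{\alpha,i}(s)=s\,\rho(s)^{i-n_\alpha}.
\]
For $1\le i\le n_\alpha$, the function $b_{\alpha,i}$ has slope in $[1/r,r]$. We measure the state by the continuous, positive definite and radially unbounded function
\[
N(x)=\max_{\alpha,i}\,b_{\alpha,i}^{-1}(|x_{\alpha,i}|).
\]
If $\mu_0=\mu_\infty=\mu$, then $N(\dn(s)x)=e^sN(x)$ in the coordinates of Lemma~\ref{lem:coord}. In this case $N$ is equivalent to $\|\cdot\|_\dn$.

The stability proof uses a cube with beveled edges. For $z\in\R^l$, $0<\eta\le1/4$ and $1\le j\le k\le l$, put
\[
F_{jk}(z,\eta)=z_j+\sum_{i=j+1}^k\eta^{i-j}(z_i+\eta),
\]
and let $\Omega_\eta$ be the set of $z$ with $F_{jk}(\pm z,\eta)\le1$ for all $j\le k$.

\begin{lemma}\label{lem:poly}
(a) $\Omega_\eta\subset[-1,1]^l$, and all its defining inequalities are strict when $\|z\|_\infty\le1/2$.

(b) If $z\in\Omega_\eta$, $k<l$ and $F_{jk}(z,\eta)=1$, then $z_{k+1}\le-\eta$.

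(c) If $z\in\Omega_\eta$ and $F_{jl}(z,\eta)=1$, then $z_j\ge1/2$ and $z_i\ge-3\eta$ for all $i>j$.
\end{lemma}
\begin{proof}
We have $F_{jj}=z_j$, and $\|z\|_\infty\le1/2$ gives $F_{jk}\le\frac12+\frac34\cdot\frac13<1$. This proves (a). Part (b) follows from $F_{j,k+1}=F_{jk}+\eta^{k+1-j}(z_{k+1}+\eta)\le1$.

For (c), put $T_i=F_{il}+\eta\le2$ and $T_{l+1}=0$. For $j<i\le l$ we have $1=F_{j,i-1}+\eta^{i-j}T_i$, so $T_i\ge0$. Hence $z_i=T_i-\eta-\eta T_{i+1}\ge-3\eta$. Also $z_j=1-\eta T_{j+1}\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:der}
Let $x_1,\dots,x_l$ be absolutely continuous, with $\dot x_i=x_{i+1}$ for $i<l$. Let $X_0,\dots,X_{l+1}>0$ and $\eta\in(0,1/4]$ be locally Lipschitz functions of time. Put $\omega_i=X_{i+1}/X_i$ and suppose that, for $1\le i\le l$,
\begin{equation}\label{sep}
\omega_{i-1}\le\eta^3\omega_i,\qquad |\dot X_i|/X_i\le\omega_0,\qquad|\dot\eta|/\eta\le\omega_0.
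\end{equation}
Let $z=(x_i/X_i)_{i\le l}$ and $z_{l+1}=\dot x_l/X_{l+1}$. Then, at almost every time with $\|z\|_\infty\le1$,
\begin{equation}\label{der}
\tfrac{d}{dt}F_{jk}(z,\eta)\le\eta^{k-j}\omega_k\,(z_{k+1}+\eta/2).
\end{equation}
\end{lemma}
\begin{proof}
We have $\dot z_i=\omega_iz_{i+1}-z_i\dot X_i/X_i$. The terms of $\dot F_{jk}$ containing $\dot X_i$ sum to at most $\frac43\omega_0$. Those containing $\dot\eta$ sum to at most $2\omega_0\sum_{i\ge1}i\eta^i\le\omega_0$. Thus
\[
\dot F_{jk}\le\eta^{k-j}\omega_kz_{k+1}+\sum_{i=j}^{k-1}\eta^{i-j}\omega_i+3\omega_0.
\]
Since $\omega_i\le\eta^{3(k-i)}\omega_k$, the last two terms are at most $\eta^{k-j}\omega_k(\frac{16}{15}\eta^2+3\eta^3)\le\eta^{k-j}\omega_k\,\eta/2$.
\end{proof}

\section{Finite/fixed-time Control with Coarse State Quantization}\label{sec:main}

\subsection{Stability under a wide sector condition}
We first describe the admissible errors and then build a feedback for the whole class. The constants
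\[
\gamma=110r^3,\qquad D=160r^6,\qquad c=16rD
\]
are used throughout and have not been optimized. For $L\ge2$ and $\theta\ge0$, the \emph{sector width} is
\[
\ell(s)=L\langle s\rangle^\theta,\qquad s>0.
\]

\begin{definition}\label{def:adm}
A quantizer is \emph{$(L,\theta)$-admissible} if, for every $x\ne0$, there are a diagonal matrix $\Theta$ and a vector $e$, both depending on $x$, such that
\begin{equation}\label{adm}
\begin{gathered}
\q(x)=\Theta x+e,\qquad \ell(N(x))^{-1}\le\Theta_{ii}\le\ell(N(x)),\\
N(e)\le\ell(N(x))^{-c}N(x).
\end{gathered}
\end{equation}
\end{definition}

For $\Theta=I$, $\theta=0$ and $\mu_0=\mu_\infty$, this is a condition of the form \eqref{old}. The new freedom is the factor $\Theta$. It can be far from the identity, and for $\theta>0$ it can be unbounded.

Assume that
\begin{equation}\label{theta}
c\,\theta\le\min\{1,\,1+\mu_0\}.
\end{equation}
For $0\le i\le n_\alpha+1$, put $w_{\alpha,i}(s)=b_{\alpha,i}(s)\ell(s)^{\gamma i^2}$. Since $\gamma r^2\theta\le1/(2r)$, this function has slope in $[1/(2r),2r]$ when $1\le i\le n_\alpha$. Define
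\begin{gather*}
W_\alpha(y)=\max_{1\le i\le n_\alpha}w_{\alpha,i}^{-1}\big(\max\{y_{\alpha,i},0\}\big),\\
\psi=\max\{\rho,\rho^{1-r}\},\qquad g=(1+\bar a)\,\psi\,\ell^{8D}.
\end{gather*}
The feedback is given by $u(0)=0$ and
\begin{equation}\label{fb}
u_\alpha(y)=-g(N(y))\,\big[W_\alpha(y)-W_\alpha(-y)\big],\quad y\ne0.
\end{equation}
In each chain it compares the largest positive and the largest negative weighted coordinate. It dominates the term $a_\alpha^\top x$ and does not try to cancel it.

\begin{theorem}\label{thm:main}
Let the plant have the form \eqref{brun}. Let $\mu_0,\mu_\infty\in[-1,1/r]$ and $L\ge2$, and let $\theta\ge0$ satisfy \eqref{theta}. Then the feedback \eqref{fb} is locally bounded, and it is continuous if $\mu_0>-1$. For every $(L,\theta)$-admissible quantizer, the system \eqref{loop}, \eqref{fb} is
\begin{itemize}
\item globally uniformly finite-time stable if $\mu_0<0$;
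\item globally nearly fixed-time stable if $\mu_\infty>0$;
\item globally fixed-time stable if $\mu_0<0<\mu_\infty$, with
\begin{equation}\label{time}
T(x_0)\le\frac1L\Big(\frac1{|\mu_0|}+\frac1{\mu_\infty}\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We trap each chain in a shrinking copy of $\Omega_\eta$. On most faces the chain itself pushes the state inward. On the remaining faces one coordinate dominates by such a margin that the measurement error cannot reverse the control.

\textit{Step 1: regularity.} The function $s\psi(s)$ is nondecreasing, and $\psi\ge\rho^{-k}$ for $-1\le k\le r-1$. With $\mu_*=\min\{1+\mu_0,1/r\}$, we have $s\psi(s)\le s^{\mu_*}$ for $s\le1$, and $8D\theta\le\mu_*/2$ by \eqref{theta}. Since $w_{\alpha,i}\ge b_{\alpha,i}$, we have $W_\alpha(\pm y)\le N(y)$. Therefore
\[
|u_\alpha(y)|\le(1+\bar a)L^{8D}N(y)^{\mu_*/2}\quad\text{if }0<N(y)\le1.
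\]
The feedback is continuous away from zero, so the regularity claims follow. By \eqref{adm}, $N(\q(x))\le\ell(N(x))^{2r}N(x)$, and $2r\theta<1$. Thus $u\circ\q$ is locally bounded.

\textit{Step 2: scales.} For $\lambda>0$, write $\ell=\ell(\lambda)\ge2$ and put
\begin{gather*}
\lambda_i=\ell^{20ri}\lambda,\qquad \eta=\ell^{-42r^3},\\
X_{\alpha,i}=\begin{cases}w_{\alpha,i}(\lambda_i),&1\le i\le n_\alpha,\\ w_{\alpha,i}(\lambda),&i\in\{0,n_\alpha+1\}.\end{cases}
\end{gather*}
The slope bound for $w_{\alpha,i}$ gives
\begin{equation}\label{Xw}
w_{\alpha,i}(\lambda)\le X_{\alpha,i}\le\ell^{40r^3}w_{\alpha,i}(\lambda).
\end{equation}
In particular, for $1\le i\le n_\alpha$,
\begin{equation}\label{Xb}
4b_{\alpha,i}(\lambda)\le X_{\alpha,i}\le\ell^{150r^5}b_{\alpha,i}(\lambda).
\end{equation}

Let $\lambda$ evolve by
\begin{equation}\label{lam}
\dot\lambda=-L\lambda\rho(\lambda).
\end{equation}
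We check \eqref{sep} for each chain, omitting the index $\alpha$. Since $w_{i+1}w_{i-1}/w_i^2=\ell^{2\gamma}$ at $\lambda$, \eqref{Xw} gives
\[
\omega_i/\omega_{i-1}\ge\ell^{2\gamma-80r^3}=\ell^{140r^3}\ge\eta^{-3}.
\]
As functions of $\lambda$, the numbers $\lambda_i$, $X_i$ $(1\le i\le n_\alpha)$ and $\eta$ have slopes in $[0,2]$, $[0,4r]$ and $[-1,1]$, respectively. So $|\dot X_i|/X_i$ and $|\dot\eta|/\eta$ are at most $4rL\rho(\lambda)$. This is less than $\ell^\gamma\rho(\lambda)\le\omega_0$.

\textit{Step 3: the control near a face.} Fix $\lambda$, $\alpha$ and $j\le n_\alpha$. Let $\mathcal U$ be the open set defined by
\begin{gather*}
|x_{\beta,i}|<2X_{\beta,i}\quad\text{for all }\beta,i,\\
x_{\alpha,j}>X_{\alpha,j}/4,\qquad x_{\alpha,i}>-4\eta X_{\alpha,i}\quad\text{for }i>j.
\end{gather*}
We claim that, for $x\in\mathcal U$ and $y=\q(x)$,
\begin{equation}\label{push}
u_\alpha(y)+a_\alpha^\top x\le-X_{\alpha,n_\alpha+1}.
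\end{equation}

By \eqref{Xb}, $|x_{\beta,i}|\le\ell^{151r^5}b_{\beta,i}(\lambda)$ and $x_{\alpha,j}\ge b_{\alpha,j}(\lambda)$. Hence $\lambda\le N(x)\le\ell^D\lambda$. Since $D\theta\le1/2$,
\begin{equation}\label{slow}
\ell^{1/2}\le\ell(s)\le\ell^2\qquad\text{for }\lambda\le s\le\ell^D\lambda.
\end{equation}
So in \eqref{adm} the diagonal entries of $\Theta$ lie in $[\ell^{-2},\ell^2]$, and $N(e)\le\ell^{D-c/2}\lambda\le\lambda$. The latter gives $|e_{\beta,i}|\le b_{\beta,i}(\lambda)\le w_{\beta,i}(\lambda)$.

Omit the index $\alpha$ again. We have $X_j\ge\ell^{10}w_j(\lambda)$, and so $y_j\ge(\ell^{-4}-\ell^{-10})X_j\ge\ell^{-5}w_j(\lambda_j)$. Consequently
\[
W_\alpha(y)\ge\ell^{-10r}\lambda_j=\ell^{10r}\lambda_{j-1}.
\]
Next, $x_i\ge-2w_i(\lambda_{j-1})$ for every $i$. For $i<j$ this follows from $\lambda_i\le\lambda_{j-1}$. For $i>j$ it follows from $4\eta X_i\le w_i(\lambda)$, which holds by \eqref{Xw}. Hence $y_i\ge-(2\ell^2+1)w_i(\lambda_{j-1})\ge-\ell^4w_i(\lambda_{j-1})$, and
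\[
W_\alpha(-y)\le\ell^{8r}\lambda_{j-1}.
\]
Thus $W_\alpha(y)-W_\alpha(-y)\ge\lambda$.

We also have $N(y)\ge W_\alpha(y)\ge\lambda$ and $|y_{\beta,i}|\le\ell^{154r^5}b_{\beta,i}(\lambda)$, so $\lambda\le N(y)\le\ell^D\lambda$. Monotonicity of $s\psi(s)$ gives $\psi(N(y))\ge\ell^{-D}\psi(\lambda)$. Together with \eqref{slow}, this yields
\[
u_\alpha(y)\le-(1+\bar a)\,\ell^{3D}\lambda\psi(\lambda).
\]
Finally, $|a_\alpha^\top x|\le\bar a\,\ell^{151r^5}\lambda\psi(\lambda)$ and $X_{n_\alpha+1}\le\ell^{440r^5}\lambda\psi(\lambda)$. Both exponents are less than $3D$, which proves \eqref{push}.

\textit{Step 4: invariance.} Let $\lambda$ solve \eqref{lam} with $\lambda(0)>0$ and $\lambda(0)\ge N(x_0)$. Let $[0,t_\lambda)$ be the interval on which $\lambda>0$. Along a solution of \eqref{loop}, put $z_{\alpha,i}=x_{\alpha,i}/X_{\alpha,i}$. By \eqref{Xb} and Lemma~\ref{lem:poly}(a), all inequalities $F_{jk}(\pm z_\alpha,\eta)\le1$ are strict at $t=0$.

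Suppose that one of them first becomes an equality at $t^*<t_\lambda$. The feedback is odd and the quantizer $x\mapsto-\q(-x)$ is admissible, so we may assume that $F_{jk}(z_\alpha,\eta)=1$ at $t^*$.

If $k<n_\alpha$, then Lemma~\ref{lem:poly}(b) and continuity give $z_{\alpha,k+1}<-\eta/2$ near $t^*$. If $k=n_\alpha$, then Lemma~\ref{lem:poly}(a),(c) place $x(t^*)$ in the set $\mathcal U$ built for $\lambda(t^*)$. By \eqref{push}, $\dot x_{\alpha,n_\alpha}\le-X_{\alpha,n_\alpha+1}(t^*)$ almost everywhere near $t^*$. So again $z_{\alpha,k+1}<-\eta/2$ almost everywhere near $t^*$.

In both cases, \eqref{der} shows that $F_{jk}$ decreases just before $t^*$. This is impossible, since $F_{jk}<1$ there. Hence $\|z_\alpha\|_\infty\le1$ for all $\alpha$, the solution exists on $[0,t_\lambda)$, and by \eqref{Xb}
\begin{equation}\label{tube}
N(x(t))\le\chi(\lambda(t)),\qquad\chi(s)=s\,\ell(s)^D.
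\end{equation}

\textit{Step 5: convergence.} The function $\chi$ has slope in $[1/2,3/2]$, and $\lambda(t)$ decreases to zero as $t\to t_\lambda$. If $t_\lambda<\infty$, then $x(t_\lambda)=0$, and the argument can be restarted with the same $\lambda(0)$. So $N(x(t))\le\chi(\lambda(0))$ for all $t\ge0$. This proves Lyapunov stability. Letting $\lambda(0)\to0$ shows that a solution that reaches zero stays there.

Now take $\lambda(0)=N(x_0)$. The time that $\lambda$ needs to reach a level $s\ge0$ is $\int_s^{N(x_0)}d\lambda/(L\lambda\rho(\lambda))$. This integral converges at zero if $\mu_0<0$, and at infinity if $\mu_\infty>0$. The three claims and \eqref{time} follow from \eqref{tube}.
\end{proof}

\begin{corollary}\label{cor:old}
Let $\mu\in[-1,1/r]$, and let $\|\cdot\|_\dn$ be any canonical homogeneous norm as in Section~\ref{sec:pre}. There are $\epsilon>0$ and a static feedback such that, for every quantizer satisfying \eqref{old}, the system \eqref{loop} is globally uniformly finite-time stable if $\mu<0$ and globally nearly fixed-time stable if $\mu>0$. No assumption on $K_0$ and no Euclidean sector bound are needed.
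\end{corollary}
\begin{proof}
Use the coordinates of Lemma~\ref{lem:coord} with $\mu_0=\mu_\infty=\mu$, $L=2$ and $\theta=0$. If $C_1\|x\|_\dn\le N(x)\le C_2\|x\|_\dn$ and $\epsilon\le2^{-c}C_1/C_2$, then \eqref{old} implies \eqref{adm} with $\Theta=I$.
\end{proof}

\begin{remark}
The feedback had to be changed to obtain this conclusion. For $\dot x=x+u$ and $\mu<0$, the law of \cite{zpz} is $u=-y-k|y|^{1+\mu}\sgn y$. With a logarithmic quantizer of any density, $\dot x>0$ near the upper end of every sufficiently remote positive cell. So that law is not globally stabilizing.
\end{remark}

In Corollary~\ref{cor:old} the norm is given and $\epsilon$ is small. If the norm and the degree may be chosen, the exact range of $\epsilon$ can be found.

\begin{proposition}\label{prop:eps}
For every $\epsilon\in(0,1)$ there are $P\succ0$ and $\bar\mu>0$ with the following property. If $0<|\mu|\le\bar\mu$, then $\|\cdot\|_\dn$ is well defined, and a continuous static feedback gives the conclusions of Corollary~\ref{cor:old} for every quantizer satisfying \eqref{old}. For $\epsilon=1$, no choice of norm, degree and feedback does so.
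\end{proposition}
\begin{proof}
For $\epsilon=1$, the quantizer $\q\equiv0$ satisfies \eqref{old}. The closed loop is then an affine differential equation, which is neither finite-time nor nearly fixed-time stable.

Let $\epsilon<k<1$ and $k'=\sqrt{1-k^2}$. In the coordinates of Lemma~\ref{lem:coord}, put
\[
\sigma_\alpha(z)=\sum_{i=1}^{n_\alpha}\tbinom{n_\alpha-1}{i-1}2^{n_\alpha-i}z_{\alpha,i},
\]
and let $\xi(z)$ collect the coordinates with $i<n_\alpha$. The input does not act on $\xi$, and $\xi(A_0z)=H\xi+J\sigma$, where all eigenvalues of $H$ equal $-2$. After a linear change of $\xi$, we have $\xi^\top H\xi\le-|\xi|^2$ and $|J|\le k'/2$. Define $P$ by $\|z\|^2=|\xi|^2+|\sigma|^2$. The set $\Pi=\{|\xi|\le k',\ |\sigma|\le k\}$ lies in the unit ball. (If $r=1$, the variable $\xi$ is absent.)

For small $|\mu|$ we have $PG_\dn+G_\dn^\top P\succ0$. Put $\pi(y)=\dn(-\ln\|y\|_\dn)y$, $u(0)=0$ and
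\[
u(y)=-K\big(\|y\|_\dn^{1/2}+\|y\|_\dn^{3/2}\big)\sigma(\pi(y)).
\]
Let $\dot\lambda=-h\lambda^{1+\mu}$ and $z=\dn(-\ln\lambda)x$. Then
\[
\dot z=\lambda^\mu(A_0+hG_\dn)z+\lambda^{-1}B(u-K_0x).
\]
On the face $|\xi|=k'$ of $\Pi$ we have $\xi^\top(H\xi+J\sigma)\le-k'^2/2$. So, for small $h>0$, $|\xi|$ decreases near this face.

Consider the face $|\sigma|=k$. The vector $\hat y=\dn(-\ln\lambda)\q(x)$ satisfies $\|\hat y-z\|_\dn\le\epsilon\|z\|_\dn$ and $\pi(\hat y)=\pi(\q(x))$. For $\mu=0$ and $z$ on the face, this implies $k-\epsilon\le\|\hat y\|\le2$ and $\sigma(z)^\top\sigma(\pi(\hat y))\ge k(k-\epsilon)/2$. As $\mu\to0$, we have $\|\cdot\|_\dn\to\|\cdot\|$ and $\dn(s)\to e^sI$ uniformly on compact sets, and the pairs $(z,\hat y)$ remain bounded. By compactness, for all small $|\mu|$ and all $z$ in a fixed neighborhood of the face,
\[
\tfrac{k-\epsilon}2\le\|\hat y\|_\dn\le3,\qquad\sigma(z)^\top\sigma(\pi(\hat y))\ge\tfrac{k(k-\epsilon)}3.
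\]
If also $|\mu|\le1/(2r)$, then $1+\mu$ and all entries of the diagonal of $G_\dn$ lie in $[1/2,3/2]$. Since $\|\q(x)\|_\dn=\lambda\|\hat y\|_\dn$, we obtain near the face
\[
\lambda\,\sigma^\top\dot\sigma\le(C_1-C_2K)(\lambda^{1/2}+\lambda^{3/2}),
\]
with $C_1,C_2>0$ independent of $\lambda$ and $K$. Choose $K>C_1/C_2$.

Taking $\lambda(0)\ge C_3\|x_0\|_\dn$ with a large constant $C_3$ puts $z(0)$ in the interior of $\Pi$. The first-contact argument of Step~4 then keeps $z$ in $\Pi$, so $\|x(t)\|_\dn\le\lambda(t)$. The proof ends as in Step~5.
\end{proof}

\subsection{Fixed-time stabilization under logarithmic and zero-density quantization}
Now let each coordinate of \eqref{brun} be measured through its own scalar quantizer $q$, with $q(0)=0$ and
\begin{equation}\label{power}
\frac1{M\langle s\rangle^{\vartheta}}\le\frac{q(s)}s\le M\langle s\rangle^{\vartheta},\qquad s\ne0.
\end{equation}
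This is a sector condition on $\ln|s|$, since it bounds $|\ln(q(s)/s)|$ by $\ln M+\vartheta\,|\ln|s||$.

\begin{corollary}\label{cor:scalar}
Let the plant have the form \eqref{brun}, and put $\vartheta_r=1/(8cr)$. For every $M\ge1$ and $T>0$, there is a continuous static feedback that makes \eqref{loop} globally fixed-time stable, with settling time at most $T$, whenever the coordinates are measured through scalar quantizers satisfying \eqref{power} with $0\le\vartheta\le\vartheta_r$.
\end{corollary}
\begin{proof}
Take $\mu_0=-1/2$, $\mu_\infty=1/r$, $\theta=1/(2c)$ and $L=\max\{2,M^2,(r+2)/T\}$. Then \eqref{theta} holds, and the bound \eqref{time} is at most $T$. It remains to verify \eqref{adm}.

Let $s=N(x)>0$, $\ell=\ell(s)$, $\xi=x_{\alpha,i}$ and $b=b_{\alpha,i}(s)\ge|\xi|$. We have $\langle s\rangle\le\ell^{2c}$, so $\langle b\rangle\le\ell^{2cr}$.

If $|\xi|\ge\ell^{-2cr}b$, then $\langle\xi\rangle\le\ell^{4cr}$ and $M\langle\xi\rangle^\vartheta\le\ell$. For this coordinate take the factor $q(\xi)/\xi$ and no additive error.

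If $|\xi|<\ell^{-2cr}b$, take the factor $1$ and the additive error $q(\xi)-\xi$. The function $t\mapsto Mt\langle t\rangle^\vartheta$ is increasing, and by the previous case it is at most $\ell^{1-2cr}b$ at $t=\ell^{-2cr}b$. Since $q(\xi)$ and $\xi$ have the same sign,
\[
|q(\xi)-\xi|\le\ell^{1-2cr}b\le\ell^{-cr}b\le b_{\alpha,i}(\ell^{-c}s).
\]
Hence $N(e)\le\ell^{-c}s$.
\end{proof}

\textbf{\textit{Logarithmic quantizer.}} The quantizer with levels $\pm\nu^i\zeta_0$, $i\in\mathbb Z$, satisfies $|q(s)-s|\le\delta|s|$ with $\delta=(1-\nu)/(1+\nu)$ \cite{fu}. So \eqref{power} holds with $\vartheta=0$ and $M=1/(1-\delta)$. Corollary~\ref{cor:scalar} therefore applies to every $\nu\in(0,1)$, whereas \cite{zpz} needs $\nu$ close to one.

\textbf{\textit{Zero-density quantizer.}} Let $1<p\le1+\vartheta_r$, and take the positive levels
\[
1\quad\text{and}\quad2^{\pm p^k},\qquad k=0,1,2,\dots
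\]
Let $q$ be odd, and let it round $s>0$ to the nearest level in the direction of $1$. If $2^{p^k}\le s<2^{p^{k+1}}$, then $1\le s/q(s)\le s^{p-1}$. The reciprocal intervals are symmetric, and the ratio lies in $[1/2,2]$ on $(1/2,2)$. So \eqref{power} holds with $M=2$ and $\vartheta=p-1$.

This quantizer has $2\log_p\log_2R+O(1)$ levels in $[1/R,R]$, while any logarithmic quantizer has a number proportional to $\log R$. Its density in the sense of \cite{elia} is zero. Nevertheless, it allows global stabilization within any prescribed time.

\subsection{A limit on the growth of the sector}
Theorem~\ref{thm:main} allows any $L$ but restricts $\theta$. We show that some restriction is unavoidable, even if the quantizer is known to the designer. Consider
\begin{equation}\label{chain}
\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=u.
\end{equation}
For $s>0$, let $\lceil s\rceil_2$ be the least number $2^k\ge s$ with $k\in\mathbb Z$, and let $\lceil0\rceil_2=0$. Put $p=n3^n$, $\zeta(x)=\lceil\|x\|_\infty\rceil_2$ and
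\[
\q^*_i(x)=\begin{cases}\zeta(x)\sgn x_i,&|x_i|>\zeta(x)^p,\\ \lceil|x_i|\rceil_2\sgn x_i,&\text{otherwise}.\end{cases}
\]
This quantizer is odd and satisfies $\q^*\circ\q^*=\q^*$. It preserves all signs, and it preserves $\|x\|_\infty$ up to a factor of two.

\begin{theorem}\label{thm:neg}
Let $n\ge3$. For all $\mu_0,\mu_\infty\in[-1,1/n]$, the quantizer $\q^*$ is $(2,n^23^n)$-admissible with $e=0$. There is no function $u$, with $u\circ\q^*$ bounded near zero, such that \eqref{chain} with the input $u(\q^*(x))$ is locally uniformly finite-time stable.
\end{theorem}

\begin{proof}
In the second case of the definition, $\q_i^*(x)/x_i\in[1,2]$ for $x_i\ne0$. The first case requires $\zeta(x)<1$, and then $N(x)^n\le\|x\|_\infty<1$. So the ratio lies between $1$ and $\zeta(x)^{1-p}\le N(x)^{-np}$. This proves admissibility.

Suppose that a stabilizing $u$ exists. Choose $T,\bar u\ge1$ and $R_0\in(0,1/2)$ such that $|u\circ\q^*|\le\bar u$ on $\{\|x\|_\infty<2R_0\}$ and all solutions with $\|x_0\|_\infty<R_0$ vanish for $t\ge T$. Below, $C$ denotes positive constants depending only on $n,T,\bar u$. We decrease $R_0$ when needed, in a way that depends only on these numbers.

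\textit{Step 1: the sign of the input.} Let $U(x)$ be the Filippov set of $u\circ\q^*$ at $x$. It is a compact interval that depends upper semicontinuously on $x$. Hence it has a constant sign on any connected set where $0\notin U(x)$.

The points $(s,0,\dots,0)$ with $0<s<R_0$ are not equilibria, so $U$ has a constant sign $\sigma\in\{\pm1\}$ on this segment. We claim that $\sigma u(\q^*(x))>0$ on the open set
\[
\mathcal O=\{\|x\|_\infty<R_0/2,\ x_1>0,\ \min_i|x_i|>(2\|x\|_\infty)^p\}.
\]

For $x\in\mathcal O$ we have $\q^*(x)=\zeta\,(1,\sigma_2,\dots,\sigma_n)$, where $\zeta=\zeta(x)<R_0$ and $\sigma_i=\sgn x_i$. Put $h=1/(5T)$ and
\[
P_j=\tfrac34\zeta\,(1,\sigma_2h,\dots,\sigma_jh^{j-1},0,\dots,0),\quad1\le j\le n.
\]
Let $\xi$ lie on the segment $[P_{j-1},P_j]$, and let $\xi(t)$ be the solution of \eqref{chain} with zero input that starts at $\xi$. Its coordinates with $i\ge j$ are constant. For $i<j$ and $0\le t\le T$,
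\[
|\xi_i(t)-\xi_i|\le(e^{hT}-1)|\xi_i|\le|\xi_i|/4.
\]
So $\xi_1(t)\in(\zeta/2,\zeta)$, and the other coordinates have modulus less than $\zeta/2$. For $i<j$, the coordinate $\xi_i(t)$ keeps its sign, and $|\xi_i(t)|\ge\frac9{16}h^n\zeta>\zeta^p$ if $R_0$ is small.

Near every $\xi(t)$, therefore, $\q^*$ is one and the same function of $x_j,\dots,x_n$ alone. Thus $U(\xi(t))=U(\xi)$. If $0\in U(\xi)$, then $\xi(t)$ solves the closed loop and $\xi(T)\ne0$, which is impossible. So $U$ has the sign $\sigma$ along the whole path $P_1P_2\cdots P_n$. Since $\q^*$ equals $\q^*(x)$ near $P_n$, the claim follows.

\textit{Step 2: one half-oscillation.} Let $x$ be a solution on $[0,\tau]$, where $0<\tau\le T$, such that
\[
x(0)\ge0,\quad x_2(0)>0,\quad x_1(0)=x_1(\tau)=0,\quad x_1\ge0.
\]
Suppose that $R=\max_t\|x(t)\|_\infty<R_0/2$. We show that
\begin{equation}\label{half}
\tau\ge R/C,\qquad x(\tau)\le0,\qquad x_2(\tau)\le-x_2(0).
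\end{equation}

Put $v=\dot x_n$ and $\epsilon_i=R^{(n+1)3^{n-i}}$. Then $\epsilon_i=\epsilon_{i+1}^3$, and $\epsilon_1\ge(2R)^p$ if $R_0$ is small. Define the sets of times
\[
Z=\{|x_n|\le\epsilon_n\},\qquad E_i=\{|x_i|\le\epsilon_i,\ |x_{i+1}|>\epsilon_{i+1}\},
\]
where $i<n$. Split $[0,\tau]$ into at most $C/\epsilon_{i+1}$ intervals of length at most $\epsilon_{i+1}/(2\bar u)$. The function $x_{i+1}$ is $\bar u$-Lipschitz. So on an interval that meets $E_i$, it keeps its sign and has modulus at least $\epsilon_{i+1}/2$. The part of $E_i$ in that interval has measure at most $4\epsilon_i/\epsilon_{i+1}$. Hence $E_i$ has measure at most $C\epsilon_i/\epsilon_{i+1}^2\le C\epsilon_n$.

Let $S=Z\cup E_1\cup\dots\cup E_{n-1}$. Outside $S$, descending induction gives $|x_i|>\epsilon_i$ for all $i$. So $x(t)\in\mathcal O$ and $\sigma v\ge0$ almost everywhere outside $S$.

The integral $\int_0^tv\mathbf1_Z$ is the increment of $x_n$ clipped to $[-\epsilon_n,\epsilon_n]$, so its modulus is at most $2\epsilon_n$. With $\varphi=\sigma v(1-\mathbf1_S)$ and $\Delta(t)=\int_0^tv\mathbf1_S$, we obtain
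\begin{equation}\label{split}
v=\sigma\varphi+\dot\Delta,\qquad0\le\varphi\le\bar u,\qquad|\Delta|\le CR^{n+1}.
\end{equation}

Taylor's formula reads
\begin{equation}\label{taylor}
x_1(t)=\sum_{k=1}^{n-1}x_{k+1}(0)\frac{t^k}{k!}+\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}v(s)\,ds.
\end{equation}
Let $I=\int_0^\tau\varphi$. By \eqref{split} and integration by parts, the integral in \eqref{taylor} at $t=\tau$ has modulus at most $C\tau^{n-1}(I+R^{n+1})$. Since $x_1(\tau)=0$ and all terms of the sum are nonnegative, $\|x(0)\|_\infty\le C(I+R^{n+1})$. Integrating \eqref{split} gives $R\le C(I+R^{n+1})$. So $I\ge R/C$ if $R_0$ is small, and $\tau\ge I/\bar u\ge R/C$.

Consider the kernels $\kappa_0(s)=(\tau-s)^{n-1}$ and
\[
\kappa_j(s)=(\tau-s)^{n-1-j}\big(\tau^j-(\tau-s)^j\big),\quad1\le j<n.
\]
On $[0,\tau]$, each satisfies $\kappa_j\ge\min\{s,\tau-s\}^{n-1}$ and $|\kappa_j|+|\kappa_j'|\le C$. At least half of the mass $I$ of $\varphi$ lies at distance at least $I/(4\bar u)$ from both endpoints. Integrating the term $\dot\Delta$ by parts, we get for small $R_0$
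\begin{equation}\label{kern}
\sigma\int_0^\tau\kappa_jv\ge R^n/C-CR^{n+1}>0,\quad0\le j<n.
\end{equation}
By \eqref{taylor} at $t=\tau$, $\int_0^\tau\kappa_0v\le0$. Hence $\sigma=-1$.

Write $(k)_j=k(k-1)\cdots(k-j+1)$. Differentiate \eqref{taylor} $j$ times at $t=\tau$, multiply by $\tau^j$, and subtract $(n-1)_j\,x_1(\tau)=0$. This gives
\begin{align*}
\tau^jx_{j+1}(\tau)={}&\sum_{k=1}^{n-1}\big[(k)_j-(n-1)_j\big]x_{k+1}(0)\frac{\tau^k}{k!}\\
&+\frac{(n-1)_j}{(n-1)!}\int_0^\tau\kappa_jv.
\end{align*}
Every term on the right is nonpositive, so $x(\tau)\le0$. For $j=1$, keeping only the term $k=1$ gives $x_2(\tau)\le-(n-2)x_2(0)$. Since $n\ge3$, \eqref{half} is proved.

\textit{Step 3: contradiction.} Start at $x_0=(0,V,0,\dots,0)$. By Lyapunov stability, we can take $V>0$ so small that the solution stays in $\{\|x\|_\infty<R_0/2\}$. The coordinate $x_1$ becomes positive and has a next zero $t_1\le T$. By \eqref{half}, $t_1\ge V/C$, $-x(t_1)\ge0$ and $-x_2(t_1)\ge V$.

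The function $-x$ solves the closed loop with the feedback $y\mapsto-u(-y)$, which satisfies the same hypotheses with the same constants. So Step~2 can be repeated. It produces times $t_k\ge kV/C$ with $|x_2(t_k)|\ge V$ for all $k$. This contradicts $x(t)=0$ for $t\ge T$.
\end{proof}

\begin{remark}
The condition $n\ge3$ is needed. For $n=2$, the twisting controller \cite{levant} converges in finite time using only the signs, and $n=1$ is trivial. Controllers with memory, such as that of \cite{bartolini}, are outside the scope of Theorem~\ref{thm:neg}.

For $n\ge3$, the two theorems identify the admissible order of growth of the sector width at the origin. Take $\mu_0=-1/2$. Then the width $L\langle s\rangle^\theta$ can be tolerated for every $L\ge2$ if $\theta\le1/(5120n^7)$, and for no $L\ge2$ if $\theta\ge n^23^n$. The quantizer $\q^*$ is not a product of scalar quantizers. So we do not claim that $\log\log R$ is the least possible number of scalar levels.
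\end{remark}

\section{Example}\label{sec:ex}
We illustrate the design analytically on the non-nilpotent plant of \cite{zpz},
\[
A=\left[\begin{smallmatrix}1&1&0\\0&0&-0.5\\0.2&0&0.5\end{smallmatrix}\right],\qquad
B=\left[\begin{smallmatrix}0&0\\0&1\\1&2\end{smallmatrix}\right].
\]
In the coordinates $\xi=(x_1,x_1+x_2,x_3)$ and $v=(u_2,u_1+2u_2)$, it becomes
\[
\dot\xi_1=\xi_2,\quad\dot\xi_2=v_1+\xi_2-\tfrac12\xi_3,\quad\dot\xi_3=v_2+\tfrac15\xi_1+\tfrac12\xi_3.
\]
This is \eqref{brun} with $r=2$ and $\bar a=3/2$.

The quantizer that \cite{zpz} reports for its simulations has $\nu=0.9$, or about $22$ levels per decade. Suppose instead that $\xi$ is quantized with $\nu=10^{-3}$, which is one level per three decades. Then $M=500.5$. By the proof of Corollary~\ref{cor:scalar}, the feedback \eqref{fb} with any $L\ge M^2$ brings every initial state to zero within the time $4/L$. The resulting gains are far too large for implementation. They prove feasibility and are not meant as a tuning rule.

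\section{Conclusion}
Dense quantization is not necessary for finite/fixed-time stabilization of a controllable LTI system by static feedback. If the Brunovsk\'y coordinates are measured, a logarithmic quantizer of any density suffices, and so does a suitable scalar quantizer of zero density. The multiplicative error may grow as a small power of the state norm. For chains of at least three integrators, it may not grow as an arbitrary power. Open questions include the value of the critical power, the design of moderate gains, and coarse quantization in coordinates unrelated to the controllability structure.

\end{document}
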